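# Solvability of star-concave equilibrium problems on weakly compact convex sets, with a Minty–Browder theorem for bounded one-sided monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized equilibrium problem for a sum of two bifunctions on a weakly compact convex subset of an arbitrary real Banach space. One bifunction satisfies the usual monotone conditions. The other vanishes on the diagonal, is bounded above by a multiple of the distance between its arguments, is convex and lower semicontinuous in the second variable, and is norm upper semicontinuous in the first. In place of monotonicity or weak upper semicontinuity, we require it to be *star-concave*. We prove that a solution exists, although the solution set need not be weakly closed and Minty's dual problem may have no solution.

As a consequence, the Browder–Hartman–Stampacchia and Minty–Browder theorems extend to bounded, upper hemicontinuous, one-sided monotone operators with weak\* compact convex values. It also follows that every upper hemicontinuous pseudocontractive multivalued self-mapping of a closed bounded convex subset of a Hilbert space has a fixed point, provided its values are nonempty, closed and convex. No norm compactness, demiclosedness or endpoint condition is assumed.

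**Mathematics Subject Classification (2020):** 47H04, 47H05, 47H10, 47J20, 49J35.

**Keywords:** Generalized equilibrium problem, One-sided monotone operator, Multivalued pseudocontraction, Variational inequality, Fréchet differentiability.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $F,\phi:C\times C\to\mathbb R$. The *generalized equilibrium problem* (GEP) asks for a point $x\in C$ with

$$F(x,y)+\phi(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

For weakly compact $C$, there are two classical routes to existence. Fan's inequality [13] uses weak upper semicontinuity in the first variable. The method of Minty [21], Browder [5] and Hartman and Stampacchia [14] uses monotonicity. Blum and Oettli [3] combined the two by taking one summand in (1.1) of each kind; see also Brézis, Nirenberg and Stampacchia [4]. These arguments solve finite-dimensional problems and pass to a weak limit.

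A second problem is the *fixed point problem* $x\in Sx$ for a multivalued mapping $S$ in a Hilbert space. Owolabi, Alakoya and Mewomo [24] approximate common solutions of split generalized equilibrium, monotone inclusion and fixed point problems. Their method is an inertial version of the shrinking projection method [28], which projects an anchor onto an intersection of accumulated cuts. Their bifunctions are monotone, and their mappings $S_i$ are multivalued strict pseudocontractions in the sense of [6]. They assume that

(i) a solution exists;

(ii) each $I-S_i$ is demiclosed at zero;

(iii) $S_ip=\{p\}$ at every common fixed point $p$.

Condition (iii) places the solutions in all the cuts, and (ii) permits passage to weak limits. Both can fail for simple nonexpansive mappings with convex values (Example 6.1). This leads to a more basic question: *does a solution exist at all when the cuts have no common point and weak limits are unusable?*

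For single-valued continuous pseudocontractions, existence is due to Deimling [8]. For single-valued nonexpansive mappings, a recent preprint [23] treats all reflexive spaces. The multivalued theorems of Markin [20], Lami Dozo [18] and Lim [19] require compact values; see the surveys [10, 29].

The corresponding operator notion is the relaxed one-sided Lipschitz condition of Donchev and Farkhi [11]. Beyn and Rieger [2] obtained solvability under this condition in finite dimensions. Rieger and Weth [26] treated Hilbert spaces under additional compactness or weak continuity hypotheses.

We answer the question affirmatively for convex values, and we do so at the level of (1.1). Call $F$ *star-concave* if

$$F\big((1-h)x+hy,\;y\big)\ge(1-h)F(x,y),\quad\forall x,y\in C,\ h\in[0,1].\tag{1.2}$$

When $F(y,y)=0$, this is the concavity inequality for $F(\cdot,y)$, imposed only on segments that end at $y$. It holds for $F(x,y)=\langle Bx,y-x\rangle$ with $B$ monotone. Unlike monotonicity, it is preserved by suprema, and it holds for

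$$F(x,y)=\sup_{u\in Sx}\langle x-u,y-x\rangle$$

whenever $S$ is a multivalued pseudocontraction.

Our main result, Theorem 4.3, shows that (1.1) is solvable on every weakly compact convex set under the following hypotheses. The bifunction $\phi$ satisfies the monotone conditions of Assumption 2.1. The bifunction $F$ is star-concave, zero on the diagonal, at most $L_0\|x-y\|$, convex and lower semicontinuous in $y$, and norm upper semicontinuous in $x$. To our knowledge, the theorem and its consequences for operators with noncompact values are new.

The proof considers the deepest single cut as seen from an anchor. This depth is a convex function of the anchor. At a point of Fréchet differentiability, it singles out a solution, which is reached in norm.

Several ingredients are borrowed. The use of generic differentiability goes back to Asplund's work on farthest points [1]. The step toward a best response resembles the dynamics of stable games [15] and the averaging of Nesterov and Shikhman [22]. Replacing a monotone object by a concave–convex one follows Krauss [17], and the last step of the proof is Minty's device.

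Section 2 collects definitions and tools, and Section 3 describes the method. The existence theorem is proved in Section 4. Section 5 gives applications, Section 6 gives examples concerning the hypotheses, and Section 7 concludes.

## 2. Preliminaries

Unless stated otherwise, $C$ is a nonempty weakly compact convex subset of a real Banach space $X$. Semicontinuity refers to the norm topology. A convex lower semicontinuous function on $C$ is weakly lower semicontinuous, and hence bounded below. In $\limsup_{y\to x}$ we allow $y=x$.

**Assumption 2.1.** *The bifunction $\phi:C\times C\to\mathbb R$ satisfies, for all $x,y\in C$:*

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(x+t(y-x),y)\le\phi(x,y)$;

(A4) *$\phi(x,\cdot)$ is convex and lower semicontinuous.*

**Assumption 2.2.** *The bifunction $F:C\times C\to\mathbb R$ satisfies:*

(B1) *there is $L_0\ge0$ such that $F(x,x)=0$ and $F(x,y)\le L_0\|x-y\|$ for all $x,y\in C$;*

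(B2) *$F(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$;*

(B3) *$F$ is star-concave.*

**Definition 2.3.** Let $G:C\to2^{X^*}$ have nonempty bounded values, and put $\sigma_G(x,w)=\sup_{g\in Gx}\langle g,w\rangle$. We call $G$

(i) *one-sided monotone* if $\sigma_G(x,y-x)\le\sigma_G(y,y-x)$ for all $x,y\in C$;

(ii) *upper hemicontinuous* if $\limsup_{t\downarrow0}\sigma_G(x+t(y-x),y-x)\le\sigma_G(x,y-x)$ for all $x,y\in C$.

For weak\* compact values, (i) says that for each $g\in Gx$ there is *some* $g'\in Gy$ with $\langle g'-g,y-x\rangle\ge0$. Monotonicity demands this for *every* $g'\in Gy$. In a Hilbert space, (i) is the relaxed one-sided Lipschitz condition for $-G$ with constant zero.

We use the following known results.

**Lemma 2.4.** [9, 25] *Let $X$ be reflexive.*

(i) *There is an equivalent norm for which $X$ and $X^*$ are both locally uniformly convex. For such a norm, the duality mapping $J=\nabla\frac12\|\cdot\|^2$ is a homeomorphism of $X$ onto $X^*$. Moreover, $q_n\rightharpoonup q$ and $\|q_n\|\to\|q\|$ imply $q_n\to q$.*

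(ii) *Every continuous convex function on $X$ is Fréchet differentiable on a dense $G_\delta$ set.*

**Lemma 2.5.** [7] *There are a reflexive space $Y$ and a bounded linear injection $j:Y\to X$ such that $C\subset j(B_Y)$, where $B_Y$ is the closed unit ball.*

**Lemma 2.6.** (Ekeland's principle; see [25]) *Let $(Z,d)$ be a complete metric space, let $U:Z\to\mathbb R$ be upper semicontinuous and bounded above, and let $\varepsilon>0$. There is $z\in Z$ such that $U(z)\ge\sup U-\varepsilon$ and $U(z')\le U(z)+\varepsilon d(z,z')$ for all $z'\in Z$.*

**Lemma 2.7.** [12] *Let $K$ be a compact convex subset of a Hausdorff locally convex space, and let $D$ be a convex set. Suppose $f:K\times D\to\mathbb R$ is convex and lower semicontinuous in the first variable and concave in the second. Then $\min_K\sup_Df=\sup_D\min_Kf$.*

The last lemma is a standard property of Moreau envelopes. We include the proof because $\theta$ need not be lower semicontinuous.

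**Lemma 2.8.** *Let $X$ be reflexive and normed as in Lemma 2.4(i). Let $\theta:C\to\mathbb R$ be convex and bounded below, and put*

$$v(c)=\inf_{q\in C}\Big\{\tfrac12\|q-c\|^2+\theta(q)\Big\}.$$

*For each $c\in X$, all minimizing sequences converge in norm to one point $p\in C$, and*

$$v(c')\ge v(c)+\langle J(c-p),c'-c\rangle,\quad\forall c'\in X.\tag{2.1}$$

*Proof.* Extend $\theta$ by $+\infty$ outside $C$, and let $\bar\theta$ be its lower semicontinuous envelope. Replacing $\theta$ by the convex function $\bar\theta$ does not change $v$. By weak compactness and strict convexity, the new problem has a unique minimizer $p\in C$.

A minimizing sequence $\{q_n\}$ for the original problem is also minimizing for the new one, so $q_n\rightharpoonup p$. Both summands are weakly lower semicontinuous, and their sum converges to its value at $p$. Hence $\|q_n-c\|\to\|p-c\|$, and therefore $q_n\to p$.

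The optimality condition and the gradient inequality give

$$\bar\theta(q)\ge\bar\theta(p)+\langle J(c-p),q-p\rangle,$$

$$\tfrac12\|c'-q\|^2\ge\tfrac12\|c-p\|^2+\langle J(c-p),c'-q-c+p\rangle.$$

Adding these and taking the infimum over $q$ yields (2.1). □

## 3. Proposed Method

Let Assumptions 2.1 and 2.2 hold, and suppose for now that $X$ is reflexive and normed as in Lemma 2.4(i). The *cut* generated by $x\in C$ is

$$H_x=\{q\in C:F(x,q)+\phi(x,q)\le0\}.$$

It is closed and convex, and it contains $x$. Since two cuts may be disjoint, we work with one cut at a time.

First we regularize the data. Put $L=L_0+1$ and

$$F_L(x,q)=\sup_{y\in C}\big\{F(y,q)-L\|y-x\|\big\}.$$

For $\phi$, put

$$\hat\phi(x,q)=\sup\sum_i\lambda_i\phi(y_i,q),\qquad\Phi(x,q)=\limsup_{x'\to x}\hat\phi(x',q).$$

The supremum runs over all representations of $x$ as a finite convex combination $\sum_i\lambda_iy_i$ of points of $C$. Let $\Theta=F_L+\Phi$.

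For an anchor $c\in X$ and a state $(x,s)\in C\times(0,\infty)$, define

$$V_c(x,s)=\inf_{q\in C}\Big\{\tfrac12\|q-c\|^2+\tfrac1s\Theta(x,q)\Big\}.\tag{3.1}$$

This is a Lagrangian relaxation of the projection of $c$ onto a cut. Let $p_c(x,s)$ be the limit of the minimizing sequences in (3.1), which exists by Lemmas 2.8 and 4.1. The basic step is

$$(x,s)\longmapsto(x_h,s_h):=\big((1-h)x+h\,p_c(x,s),\ (1-h)s\big),\quad0<h<1.\tag{3.2}$$

We shall show that this step does not decrease $V_c$ to first order.

In a Hilbert space, with $\phi=0$ and $F$ Lipschitz in its first variable, no regularization is needed. With $\mu=1/s$, the step becomes the following explicit scheme.

**Algorithm 3.1.**

**Initialization:** *Choose $c\in C$ and positive numbers $\alpha_n$. Put $x_0=c$, $\mu_0=0$ and $n=0$.*

**Step 1:** *Compute $p_n=\operatorname{argmin}_{q\in C}\{\frac12\|q-c\|^2+\mu_nF(x_n,q)\}$.*

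**Step 2:** *Put $\mu_{n+1}=\mu_n+\alpha_n$ and $x_{n+1}=(\mu_nx_n+\alpha_np_n)/\mu_{n+1}$.*

*Increase $n$ by one and repeat.*

**Remark 3.2.**

(i) The scheme stores no earlier cuts and uses no Lipschitz constant.

(ii) Proposition 4.6 shows that it produces approximate solutions. These need not have a solution among their weak cluster points, as far as our estimates show. Existence of an exact solution requires a suitable anchor and nearly maximal states.

## 4. Convergence Analysis

In Lemmas 4.1 and 4.2, the setting is that of Section 3.

**Lemma 4.1.** *The bifunction $\Theta$ is real-valued, upper semicontinuous in the first variable and convex in the second. It satisfies $\Theta\ge F+\phi$ and $\Theta(x,x)=0$. Moreover, for $x,p,q\in C$ and $h\in[0,1]$,*

$$\Phi(x,q)\le-\phi(q,x),\tag{4.1}$$

$$\Theta\big((1-h)x+hp,q\big)\ge(1-h)\Theta(x,q)+h\big[\phi(p,q)-L\|p-q\|\big].\tag{4.2}$$

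*Proof.* By (B1) and the triangle inequality,

$$F(x,q)\le F_L(x,q)\le L_0\|x-q\|.$$

As a supremum, $F_L$ is $L$-Lipschitz in $x$ and convex in $q$.

For $y\in C$, use the point $(1-h)y+hq$ in the supremum defining $F_L((1-h)x+hq,q)$. By (B3),

$$F_L\big((1-h)x+hq,q\big)\ge(1-h)\big[F(y,q)-L\|y-x\|\big].$$

Take the supremum over $y$, and then use the Lipschitz property in the first variable. This gives

$$F_L\big((1-h)x+hp,q\big)\ge(1-h)F_L(x,q)-hL\|p-q\|.\tag{4.3}$$

Next, if $x=\sum_i\lambda_iy_i$, then (A2) and (A4) give

$$\sum_i\lambda_i\phi(y_i,q)\le-\sum_i\lambda_i\phi(q,y_i)\le-\phi(q,x).$$

The right-hand side is upper semicontinuous in $x$. Therefore $\phi(x,q)\le\Phi(x,q)\le-\phi(q,x)$, which proves (4.1) and $\Phi(x,x)=0$.

The function $\hat\phi$ is concave in $x$ and convex in $q$. Passing to the upper limit preserves both properties and makes $\Phi$ upper semicontinuous in $x$. In particular,

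$$\Phi\big((1-h)x+hp,q\big)\ge(1-h)\Phi(x,q)+h\phi(p,q).$$

Adding (4.3) proves (4.2). □

Since $\Theta(x,\cdot)\ge(F+\phi)(x,\cdot)$ is bounded below, Lemma 2.8 applies to (3.1). Taking $q=x$ there gives

$$V_c(x,s)\le\tfrac12\|x-c\|^2.\tag{4.4}$$

Also, $V_c$ is upper semicontinuous in $(x,s)$, being an infimum of upper semicontinuous functions.

**Lemma 4.2.** *For every anchor $c$ and every state $(x,s)$, the step (3.2) satisfies*

$$\liminf_{h\downarrow0}\frac{V_c(x_h,s_h)-V_c(x,s)}h\ge0.$$

*Proof.* Write $p=p_c(x,s)$, and put

$$W(q)=\tfrac12\|q-c\|^2+\tfrac1s\Theta(x,q),\qquad\beta(q)=\phi(p,q)-L\|p-q\|,\qquad\tau=\frac h{(1-h)s}.$$

Dividing (4.2) by $s_h$, we obtain

$$V_c(x_h,s_h)\ge\inf_{q\in C}\{W(q)+\tau\beta(q)\}.$$

The function $\beta$ is lower semicontinuous and bounded below, and $\beta(p)=0$.

Fix $\varepsilon>0$, and choose a neighbourhood $N$ of $p$ in $C$ on which $\beta\ge-\varepsilon$. All minimizing sequences of $W$ converge to $p$. Hence there is $\delta>0$ such that $W\ge V_c(x,s)+\delta$ on $C\setminus N$.

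For small $h$ we have $\tau\beta\ge-\delta$ throughout $C$. Considering $N$ and its complement separately gives

$$V_c(x_h,s_h)\ge V_c(x,s)-\tau\varepsilon.$$

Since $\tau/h\to1/s$ and $\varepsilon$ is arbitrary, the assertion follows. □

**Theorem 4.3.** *Let $C$ be a nonempty weakly compact convex subset of a real Banach space $X$. Let $\phi$ and $F$ satisfy Assumptions 2.1 and 2.2, respectively.*

(a) *There is $x^*\in C$ such that*

$$\limsup_{y\to x^*}F(y,q)+\phi(x^*,q)\ge0,\quad\forall q\in C.\tag{4.5}$$

*In particular, if $F$ is norm upper semicontinuous in its first variable, then $x^*$ solves GEP (1.1).*

(b) *Suppose that $X$ is reflexive and that $X$ and $X^*$ are locally uniformly convex. For every $c$ in a dense $G_\delta$ subset of $X$, the point $x^*$ can be chosen so that*

$$\|x^*-c\|\ge\operatorname{dist}(c,H_x),\quad\forall x\in C.\tag{4.6}$$

*Proof.* We proceed in five steps.

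**Step 1: Reduction to the setting of (b).**

Take $Y$ and $j$ from Lemma 2.5. The set $j^{-1}(C)$ is closed, bounded and convex in $Y$, and $j$ maps it affinely onto $C$. The transferred bifunctions satisfy Assumptions 2.1 and 2.2, with $L_0$ replaced by $L_0\|j\|$.

Convergence in $Y$ implies convergence of the images in $X$. Thus (4.5) for the transferred problem implies (4.5) for the original one. The assumptions also survive an equivalent renorming. By Lemma 2.4(i), it is enough to work in the setting of (b).

**Step 2: Choice of the anchor and of $x^*$.**

Put $Z=C\times(0,\infty)$ and

$$m(c)=\sup_{z\in Z}V_c(z).$$

By (2.1), each function $c\mapsto V_c(z)$ is convex. By (4.4), $m$ is finite and bounded above on bounded sets. Hence $m$ is convex and continuous.

Fix $c$ in the dense $G_\delta$ set on which $m$ is Fréchet differentiable. Put

$$\xi=\nabla m(c),\qquad x^*=c-J^{-1}\xi.$$

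We claim that

$$V_c(z_n)\to m(c)\quad\Longrightarrow\quad p_c(z_n)\to x^*\ \text{in norm}.\tag{4.7}$$

Let $\varepsilon_n=m(c)-V_c(z_n)$ and $\xi_n=J(c-p_c(z_n))$. By (2.1),

$$m(c+u)\ge V_{c+u}(z_n)\ge m(c)-\varepsilon_n+\langle\xi_n,u\rangle,\quad\forall u\in X.$$

Given $\varepsilon>0$, choose $r>0$ such that $m(c+u)\le m(c)+\langle\xi,u\rangle+\varepsilon r$ whenever $\|u\|=r$. Comparing the two inequalities gives

$$\|\xi_n-\xi\|\le\varepsilon+\varepsilon_n/r.$$

Thus $\xi_n\to\xi$, and continuity of $J^{-1}$ proves (4.7). In particular, $x^*\in C$.

**Step 3: There are states $(x_\eta,s_\eta)$ with $x_\eta\to x^*$ and $s_\eta\to0$ along which $V_c$ tends to $m(c)$.**

Equip $Z$ with the complete metric

$$d\big((x,s),(x',s')\big)=\|x-x'\|+|\ln s-\ln s'|.$$

For $\eta>0$, the function

$$U_\eta(x,s)=V_c(x,s)-\eta\big(\|x-x^*\|+s\big)$$

is upper semicontinuous and bounded above. Let $z_\eta=(x_\eta,s_\eta)$ be given by Lemma 2.6 with $\varepsilon=\eta^2$.

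For every fixed $z\in Z$,

$$V_c(z_\eta)\ge U_\eta(z_\eta)\ge U_\eta(z)-\eta^2,$$

and the right-hand side tends to $V_c(z)$ as $\eta\downarrow0$. Therefore $V_c(z_\eta)\to m(c)$. By (4.7), $p_\eta:=p_c(z_\eta)\to x^*$.

Now fix $\eta$, and apply the step (3.2) to $z_\eta$. Call the resulting state $z_{\eta,h}$. Lemma 4.2 and convexity of the norm give

$$\liminf_{h\downarrow0}\frac{U_\eta(z_{\eta,h})-U_\eta(z_\eta)}h\ge\eta\big(\|x_\eta-x^*\|+s_\eta-\|p_\eta-x^*\|\big).$$

On the other hand, Lemma 2.6 gives

$$U_\eta(z_{\eta,h})-U_\eta(z_\eta)\le\eta^2\big(h\operatorname{diam}C-\ln(1-h)\big).$$

Dividing the latter by $h$ and comparing, we get

$$\|x_\eta-x^*\|+s_\eta\le\|p_\eta-x^*\|+\eta(\operatorname{diam}C+1).$$

The right-hand side tends to zero, which proves the claim of this step.

**Step 4: The point $x^*$ satisfies (4.5).**

For $q\in C$, the definition of $V_c$ gives

$$\Theta(x_\eta,q)\ge s_\eta\Big(V_c(z_\eta)-\tfrac12\|q-c\|^2\Big)\longrightarrow0.$$

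Since $x_\eta\to x^*$ in norm, upper semicontinuity yields $\Theta(x^*,q)\ge0$. By (4.1),

$$F_L(x^*,q)\ge\phi(q,x^*),\quad\forall q\in C.\tag{4.8}$$

Fix $q\in C$, and put $q_t=(1-t)x^*+tq$ for $0<t<1$. By (A1) and (A4),

$$0\le(1-t)\phi(q_t,x^*)+t\phi(q_t,q).$$

Together with (4.8) at $q_t$, this shows that there is $y_t\in C$ with

$$F(y_t,q_t)-L\|y_t-x^*\|\ge-\frac t{1-t}\phi(q_t,q)-t^2.$$

By (B1) and (B2),

$$F(y_t,q_t)\le L_0\|y_t-x^*\|+tF(y_t,q).$$

Since $L=L_0+1$, it follows that

$$F(y_t,q)\ge\frac{\|y_t-x^*\|}t-\frac{\phi(q_t,q)}{1-t}-t.\tag{4.9}$$

The left-hand side is at most $L_0\operatorname{diam}C$. Also, $\limsup_{t\downarrow0}\phi(q_t,q)\le\phi(x^*,q)$ by (A3). Thus (4.9) gives both

$$y_t\to x^*\qquad\text{and}\qquad\liminf_{t\downarrow0}F(y_t,q)\ge-\phi(x^*,q).$$

This proves (4.5).

**Step 5: The point $x^*$ satisfies (4.6).**

By (4.4) and Step 3, $m(c)\le\frac12\|x^*-c\|^2$. For $x\in C$, the inequality $\Theta\ge F+\phi$ and Lemma 2.7 give

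$$m(c)\ge\sup_{\mu>0}\min_{q\in C}\Big\{\tfrac12\|q-c\|^2+\mu(F+\phi)(x,q)\Big\}=\tfrac12\operatorname{dist}(c,H_x)^2.$$

The two estimates prove (4.6). □

Taking $F=0$ recovers the monotone existence theorem of [3] on weakly compact sets. Part (b) shows when the cuts must have a common point.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3(a), suppose that $F$ is norm upper semicontinuous in its first variable and that (1.1) has exactly one solution. Then this solution belongs to every cut $H_x$.*

*Proof.* By Step 1, we may assume the setting of (b). Inequality (4.6) then holds for a dense set of anchors with the same point $x^*$. Let $c\to x^*$ within this set, and use the closedness of $H_x$. □

A related result for multivalued contractions with a unique fixed point is due to Saint Raymond [27].

For operators, continuity along segments is sufficient.

**Theorem 4.5.** *Let $C$ be a nonempty weakly compact convex subset of a real Banach space $X$, and let $\phi$ satisfy Assumption 2.1. Let $G:C\to2^{X^*}$ be one-sided monotone and upper hemicontinuous, with bounded range and nonempty weak\* compact convex values. Then there are $x^*\in C$ and $g^*\in Gx^*$ such that*

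$$\langle g^*,q-x^*\rangle+\phi(x^*,q)\ge0,\quad\forall q\in C.$$

*Proof.* Put $F(x,q)=\sigma_G(x,q-x)$. Conditions (B1) and (B2) are immediate. For $x_h=(1-h)x+hq$, one-sided monotonicity gives

$$F(x_h,q)=(1-h)\sigma_G(x_h,q-x)\ge(1-h)\sigma_G(x,q-x).$$

Thus (B3) holds. Let $x^*$ satisfy (4.5).

We have $F(y,q)\le\sigma_G(q,q-y)$, and the right-hand side is norm continuous in $y$. Therefore

$$\sigma_G(q,q-x^*)+\phi(x^*,q)\ge0,\quad\forall q\in C.$$

Replace $q$ by $q_t=(1-t)x^*+tq$. Since $\phi(x^*,q_t)\le t\phi(x^*,q)$, division by $t$ gives

$$\sigma_G(q_t,q-x^*)+\phi(x^*,q)\ge0.$$

Let $t\downarrow0$. Upper hemicontinuity yields

$$\sigma_G(x^*,q-x^*)+\phi(x^*,q)\ge0,\quad\forall q\in C.$$

Finally, apply Lemma 2.7 to $(g,q)\mapsto-\langle g,q-x^*\rangle-\phi(x^*,q)$, with $K=Gx^*$ in the weak\* topology. This provides a single $g^*$ that works for all $q$. □

We finish this section with an estimate for the explicit scheme.

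**Proposition 4.6.** *Let $C$ be a nonempty closed bounded convex subset of a Hilbert space. Let $F$ satisfy Assumption 2.2 and be $\kappa$-Lipschitz in its first variable, uniformly in the second. Then Algorithm 3.1 satisfies*

$$F(x_n,q)\ge-\frac{\|q-c\|^2+\kappa^2\sum_{i<n}\alpha_i^2}{2\mu_n},\quad\forall q\in C,\ n\ge1.$$

*For $\alpha_i=(i+1)^{-1/2}$, this gives $\sup_{q\in C}\{-F(x_n,q)\}=O\big((1+\ln n)/\sqrt n\big)$.*

*Proof.* Put $W_n(q)=\frac12\|q-c\|^2+\mu_nF(x_n,q)$ and $v_n=W_n(p_n)$. Star-concavity with $h=\alpha_n/\mu_{n+1}$ and the Lipschitz property give

$$\mu_{n+1}F(x_{n+1},q)\ge\mu_nF(x_n,q)-\kappa\alpha_n\|q-p_n\|.$$

By strong convexity of $W_n$,

$$W_{n+1}(q)\ge v_n+\tfrac12\|q-p_n\|^2-\kappa\alpha_n\|q-p_n\|\ge v_n-\tfrac12\kappa^2\alpha_n^2.$$

Since $v_0=0$, induction gives $W_n(q)\ge-\frac12\kappa^2\sum_{i<n}\alpha_i^2$, which is the required estimate. □

## 5. Applications

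### 5.1. Multivalued pseudocontractions

Let $H$ be a real Hilbert space, and let $d_H$ denote the Hausdorff distance. The mappings considered in [6, 24] satisfy

$$d_H(Sx,Sy)^2\le\|x-y\|^2+k\|(x-u)-(y-v)\|^2,\quad\forall u\in Sx,\ v\in Sy.\tag{5.1}$$

They are called *$k$-strictly pseudocontractive* if $0\le k<1$, and *pseudocontractive* if $k=1$.

**Theorem 5.1.** *Let $C\subset H$ be nonempty, closed, bounded and convex. Let $S:C\to2^C$ have nonempty closed convex values, and suppose that $I-S$ is one-sided monotone and upper hemicontinuous. Then $S$ has a fixed point.*

*The hypotheses on $I-S$ hold in each of the following cases:*

(i) *$S$ is nonexpansive or strictly pseudocontractive;*

(ii) *$S$ is pseudocontractive, and $x\mapsto\sup_{u\in Sx}\langle u,w\rangle$ is upper semicontinuous on line segments in $C$ for every $w\in H$.*

*Proof.* Theorem 4.5, with $G=I-S$ and $\phi=0$, gives $x^*\in C$ and $u\in Sx^*$ such that

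$$\langle x^*-u,q-x^*\rangle\ge0,\quad\forall q\in C.$$

Taking $q=u$ yields $u=x^*$.

Now suppose (5.1) holds with $k\le1$. Given $u\in Sx$, let $v$ be its projection onto $Sy$. Then

$$\|u-v\|^2\le\|x-y\|^2+k\|(x-y)-(u-v)\|^2.\tag{5.2}$$

Replacing $k$ by $1$ and expanding gives $\langle u-v,x-y\rangle\le\|x-y\|^2$. Thus $I-S$ is one-sided monotone.

If $k<1$, then (5.2) also gives

$$(1-\sqrt k)\|u-v\|\le(1+\sqrt k)\|x-y\|.$$

Hence $S$ is Lipschitz for $d_H$, and $I-S$ is upper hemicontinuous. In case (ii), upper hemicontinuity follows directly from the assumption. □

Thus, for a single convex-valued mapping on a bounded set, the existence assumption (i) of the Introduction is automatic, and neither (ii) nor (iii) is needed to prove it.

### 5.2. Surjectivity and one-sided Lipschitz inclusions

For operators defined on all of $X$, Definition 2.3 is understood with $C=X$.

**Theorem 5.2.** *Let $X$ be reflexive. Let $G:X\to2^{X^*}$ have nonempty closed convex values and be bounded on bounded sets, one-sided monotone and upper hemicontinuous. Suppose that*

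$$\inf_{g\in Gx}\frac{\langle g,x\rangle}{\|x\|}\to\infty\quad\text{as }\|x\|\to\infty.$$

*Then $G$ is surjective.*

*Proof.* Fix $f\in X^*$. Choose $R>0$ such that $\langle g-f,x\rangle>0$ whenever $\|x\|=R$ and $g\in Gx$. Apply Theorem 4.5 to $G-f$ on the closed ball of radius $R$, with $\phi=0$. We obtain $x^*$ and $g^*\in Gx^*$ with

$$\langle g^*-f,q-x^*\rangle\ge0\quad\text{for }\|q\|\le R.$$

Taking $q=0$ shows that $\|x^*\|<R$. Hence $g^*=f$. □

**Corollary 5.3.** *Let $T:H\to2^H$ have nonempty closed convex values and be bounded on bounded sets, and let $-T$ be upper hemicontinuous. Suppose there is $\ell<0$ such that, for all $x,y\in H$ and $u\in Tx$, some $v\in Ty$ satisfies*

$$\langle v-u,y-x\rangle\le\ell\|y-x\|^2.$$

*Then $T$ is surjective.*

*Proof.* The operator $G=-T$ is one-sided monotone. Taking $y=0$ gives

$$\langle g,x\rangle\ge|\ell|\,\|x\|^2-\|x\|\sup_{v\in T0}\|v\|,\quad\forall g\in Gx.$$

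Theorem 5.2 applies. □

### 5.3. Quasilinear elliptic inclusions

Noncompact values arise naturally even when all the data are finite-dimensional. Let $\Omega\subset\mathbb R^d$ be bounded and open, let $1<r<\infty$, and put $r'=r/(r-1)$.

**Corollary 5.4.** *Let $\mathcal A:\mathbb R^d\to2^{\mathbb R^d}$ be upper semicontinuous and one-sided monotone, with nonempty compact convex values. Suppose there are $a_0,b>0$ such that*

$$|a|\le b(1+|\zeta|^{r-1}),\qquad a\cdot\zeta\ge a_0|\zeta|^r-b,\quad\forall\zeta\in\mathbb R^d,\ a\in\mathcal A(\zeta).$$

*Then, for every $f\in W^{-1,r'}(\Omega)$, there are $u\in W_0^{1,r}(\Omega)$ and $a\in L^{r'}(\Omega;\mathbb R^d)$ such that*

$$-\operatorname{div}a=f,\qquad a\in\mathcal A(\nabla u)\quad\text{a.e. in }\Omega.$$

*Proof.* Let $Gu$ consist of all $-\operatorname{div}a$, where $a$ is a measurable selection of $\mathcal A(\nabla u)$. These selections form a nonempty closed bounded convex subset of $L^{r'}$. Hence $Gu$ is nonempty, convex and weakly compact.

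Selecting pointwise maximizers measurably, we have

$$\sigma_G(u,w)=\int_\Omega\sigma_{\mathcal A}(\nabla u,\nabla w).$$

One-sided monotonicity follows by integration. Upper hemicontinuity follows from the reverse Fatou lemma and the growth bound. The two inequalities in the statement give boundedness on bounded sets and coercivity. Theorem 5.2 applies. □

## 6. Examples

**Example 6.1 (weak limits and common cuts are unavailable).** Let $B$ be the closed unit ball of $\ell_2$. In $\mathbb R\times\ell_2$, put

$$C=[0,1]\times B,\qquad S(t,\xi)=\{1-\|\xi\|\}\times B.$$

The mapping $S$ is nonexpansive and has closed convex values. Its fixed points are the points $(1-\|\xi\|,\xi)$, and none of them satisfies the endpoint condition.

The fixed points $(0,e_n)$ converge weakly to $(0,0)$, which is not fixed. Thus the solution set is not weakly closed, and $I-S$ is not demiclosed.

Take $F(x,q)=\sigma_{I-S}(x,q-x)$ and $\phi=0$. If $x=(1-\|\xi\|,\xi)$ with $\|\xi\|<1$, then

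$$F\big(x,(t',\xi')\big)=\langle\xi,\xi'-\xi\rangle+\|\xi'-\xi\|.$$

Hence $H_x=[0,1]\times\{\xi\}$. Different choices of $\xi$ give disjoint cuts, so Minty's dual problem of finding a point in $\bigcap_xH_x$ has no solution.

**Example 6.2 (no quadratic defect is allowed in (1.2)).** For $0<\varepsilon\le1$, consider Kakutani's mapping

$$Kx=\big(\varepsilon(1-\|x\|),x_1,x_2,\dots\big),\quad x\in B.$$

It maps $B$ into itself, has no fixed point, and has Lipschitz constant at most $1+\varepsilon^2/2$. The continuous bifunction $F(x,y)=\langle x-Kx,y-x\rangle$ satisfies (B1), (B2) and

$$F\big((1-h)x+hy,y\big)\ge(1-h)F(x,y)-\tfrac{\varepsilon^2}2h(1-h)\|y-x\|^2.$$

Nevertheless, $F(x,Kx)<0$ for every $x\in B$, so the equilibrium problem has no solution.

**Example 6.3 (convex values are needed in the general statement of Theorem 5.1).** On $C=[-1,1]$, put

$$Sx=\{u\in C:|u-x|\ge1/2\}.$$

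This mapping has nonempty compact values and closed graph. Both $\max(x-Sx)$ and $\min(x-Sx)$ are nondecreasing in $x$, so $I-S$ is one-sided monotone. There is no fixed point.

**Example 6.4 (weak compactness is necessary).** Let $C$ be closed, bounded and convex, but not weakly compact. By James's theorem [16], some $g\in X^*$ does not attain its infimum on $C$. The conclusion of Theorem 4.5 then fails for the constant operator $Gx=\{g\}$ and $\phi=0$.

## 7. Conclusion

Under Assumptions 2.1 and 2.2 and norm upper semicontinuity in the first variable, the generalized equilibrium problem is solvable on every weakly compact convex set. Star-concavity therefore provides a route to existence that does not pass through weak limits. It yields variational inequality and surjectivity theorems for bounded one-sided monotone operators, and a fixed point theorem for convex-valued pseudocontractions in Hilbert spaces.

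The proof uses the linear bound (B1), and we do not know whether this bound can be removed. The existence argument is not constructive: Algorithm 3.1 drives the equilibrium gap to zero, but we have not proved that its iterates converge. Finally, Theorem 5.1 uses the inner product, so it does not settle the fixed point problem for nonexpansive mappings with closed convex values in other uniformly convex spaces.
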